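\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[numbers, sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Mz}{M_{0\text{-}1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Optimal Attacks against Multiple Linear Classifiers\\ via Orthogonal Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Perdomo and Singer that an exact best response against $n$ linear classifiers with $k$ labels can be found by minimizing a quadratic function over $k^n$ convex polytopes. In place of their decomposition of the input space, we use one extremal argument: a shortest successful attack is determined by the ties it creates with the true label. The argument proves more, since the polytopes can be taken to be affine subspaces, and each minimization is then a linear system. For a constant number of classifiers, it yields an exactly optimal randomized attack without a quadratic programming solver or multiplicative weights.
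\end{abstract}

\section{Introduction}
\label{sec:intro}

Small perturbations of an input can change the prediction of an accurate classifier. Against a \emph{single} linear classifier, the smallest such perturbation has a closed form: project the input onto each hyperplane where a wrong label ties with the true one, and keep the nearest projection~\cite{deepfool}.

A learner who draws her classifier at random from a set is harder to attack, because the adversary must decide which models to spend the noise budget on. \citet{ps} formulate this as a zero-sum game and solve it by Multiplicative Weights Update (MWU), which needs a best response to the learner in every round. Their central result~\cite[Theorem~1]{ps} supplies this oracle. For $n$ linear classifiers and $k$ labels, it reduces an exact best response to minimizing a quadratic function over $k^n$ convex polytopes.

In this paper, we prove their theorem by showing that the recipe for one classifier works for many. It suffices to project onto \emph{intersections} of tie hyperplanes, using at most one hyperplane per classifier. There are $k^n$ such choices.

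\medskip\noindent\textbf{Contributions.} The original proof is already elementary. Ours is shorter, and it reduces to an easier problem:
\begin{itemize}[nolistsep]
\item We replace the two lemmas on prediction regions in~\cite{ps} by a one-paragraph argument. Each of the resulting programs has at most $n$ linear equations in place of $n(k-1)$ strict inequalities (Section~\ref{sec:oracle});
\item We deduce that, for constant $n$, an optimal randomized attack can be computed exactly in $\mathcal{O}(k^{n+1}d)$ arithmetic operations in dimension $d$. The corresponding result in~\cite{ps} relies on polynomial-time quadratic programming and on the regret bound for MWU, and its output is optimal up to an additive error (Section~\ref{sec:exact});
\item We show that the theorem holds under other rules for breaking ties, and for the $\ell_\infty$ and box-constrained variants considered in~\cite{ps} (Appendices~\ref{app:ties} and~\ref{app:box}).
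\end{itemize}
\smallskip
The hardness result and the gradient descent analysis in~\cite{ps} are separate statements, which we do not revisit.

\medskip\noindent\textbf{Related Work.} The only earlier proof of the $k^n$ reduction that we know is the one in~\cite{ps}. A similar search over prediction regions is used by \citet{yang} for non-parametric classifiers, while later exact attacks on ensembles use SMT or mixed-integer encodings~\cite{gross, kurtz}. For one classifier that is correct on the input, our oracle is the affine case of DeepFool~\cite{deepfool}. \citet{song} project onto several linearized boundaries at once in a greedy multi-label attack, without a guarantee of optimality. The mechanism of our proof is the classical active-set principle, that slack constraints can be dropped at the optimum of a convex program (see \citet{theil}). What we add is that it applies directly to the nonconvex set of successful attacks, and that one tie per classifier is enough. Ordering attacks by the classifiers they fool is the viewpoint of \citet{lattice}, and the reduction of the game to at most $2^n$ error patterns appears in~\cite{gross, dbouk}.

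\section{Attacks Are Compared by the Classifiers They Fool}
\label{sec:model}

Fix an example $(x,y) \in \R^d \times [k]$, a noise budget $\varepsilon > 0$, and linear classifiers $c_1, \dots, c_n$. Classifier $c_i$ gives label $j$ the score $c_{i,j}(x) = \langle w_{i,j}, x \rangle + b_{i,j}$ and predicts the label of highest score.\footnote{This includes the binary, one-vs-all, all-pairs and multivector models of~\cite{ps}, since each maximizes a score that is affine in the input.} We make no general position assumption, and $x$ need not be classified correctly. For a noise vector $v \in \R^d$, the lead of label $j$ over the true label is the affine function
\begin{equation}
g_{i,j}(v) = c_{i,j}(x+v) - c_{i,y}(x+v).
\end{equation}
We say that $v$ \emph{fools} $c_i$ if $g_{i,j}(v) \geq 0$ for some $j \neq y$. Thus a classifier is correct only when $y$ wins strictly, which is how predictions are encoded in the proof in~\cite{ps}, and also in~\cite{deepfool, gross}. Appendix~\ref{app:ties} covers other conventions.

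\medskip\noindent\textbf{Best responses and optimal attacks.} When the learner plays a distribution $\p$ over her classifiers, her expected 0-1 loss is
\begin{equation}
\Mz(\p, v) = \sum_{i \,:\, v \text{ fools } c_i} \p[i].
\end{equation}
A \emph{best response} maximizes $\Mz(\p, v)$ subject to $\|v\|_2 \leq \varepsilon$. One exists because the loss takes finitely many values. An \emph{optimal attack} is a distribution $\q$ over vectors of norm at most $\varepsilon$ that maximizes $\min_i \Pr_{v \sim \q}[v \text{ fools } c_i]$.

\medskip\noindent\textbf{Domination.} We say that $v$ \emph{dominates} $u$ if $\|v\|_2 \leq \|u\|_2$ and $v$ fools every classifier that $u$ fools. Replacing $u$ by $v$ then respects the budget and does not lower the loss, whatever $\p$ is.

\section{Building a Best Response Oracle from Projections}
\label{sec:oracle}

In this section we prove the main theorem. We first list $k^n$ candidate attacks, and then show that every noise vector is dominated by one of them.

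\medskip\noindent\textbf{The candidates.} For each $s \in [k]^n$, let
\begin{equation}
\label{eq:L}
L_s = \{ v \in \R^d : g_{i,s_i}(v) = 0 \text{ for all } i \in [n] \}.
\end{equation}
Since $g_{i,y}$ is identically zero, an entry $s_i = y$ imposes no constraint. An entry $s_i \neq y$ imposes a tie, so that every vector of $L_s$ fools $c_i$. If $L_s$ is nonempty, it is an affine subspace and has a unique shortest vector $v_s$, the orthogonal projection of the origin. We call these vectors the \emph{candidates}.

\begin{lemma}
\label{lemma:dominate}
Every $u \in \R^d$ is dominated by a candidate.
\end{lemma}
\begin{proof}
The vectors that dominate $u$ form a nonempty compact set, as fooling a classifier is a closed condition. Let $v$ be a shortest one. For each $i$, let $s_i$ be a label $j \neq y$ with $g_{i,j}(v) = 0$ if there is one, and let $s_i = y$ otherwise. Then $v \in L_s$. Suppose that $v \neq v_s$, and move $v$ a small step toward $v_s$. It becomes strictly shorter. It stays in $L_s$, so it still fools every $c_i$ with $s_i \neq y$. Any other classifier that $v$ fooled had $g_{i,j}(v) > 0$ for some $j \neq y$, and this survives a small enough step. We have found a shorter vector that dominates $u$, a contradiction. Hence $v = v_s$.
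\end{proof}

\begin{theorem}
\label{theorem:oracle}
An exact best response against $n$ linear classifiers with $k$ labels can be computed by minimizing the quadratic function $\|v\|_2^2$ over each of $k^n$ convex polytopes.\footnote{As in~\cite{ps}, a polytope may be empty or unbounded. Intersecting each $L_s$ with $[-\varepsilon, \varepsilon]^d$ gives bounded polytopes with the same minimizers of norm at most $\varepsilon$.} The polytopes can be taken to be the sets $L_s$: for every $\p$, any candidate of largest loss among those of norm at most $\varepsilon$ is a best response.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lemma:dominate} to a best response. The resulting candidate has norm at most $\varepsilon$ and at least the same loss.
\end{proof}

\noindent\textbf{Comparison with the original proof.} The proof in~\cite{ps} divides the input space according to the predictions of all classifiers. It shows that the loss is constant on each region, that the regions are convex, and that the remaining points have measure zero. It then describes each region by inequalities and minimizes over it. We need none of these steps, because we never fix what a classifier predicts. We use only that fooling additional classifiers cannot lower the 0-1 loss.

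The argument also leaves no boundary cases. Take $d = 1$, $\varepsilon = 2$, and two equally likely binary classifiers whose wrong labels lead by $v - 1$ and $1 - v$. The only best response is $v = 1$. It lies in neither of the open regions $\{v < 1\}$ and $\{v > 1\}$, and $v^2$ has no minimum on the latter. The original proof can be repaired by using non-strict inequalities. In ours, $v = 1$ is already a candidate.

\section{Computing Optimal Attacks Exactly}
\label{sec:exact}

We now turn from best responses to the full game. The candidates come from linear algebra, so we need no quadratic programming solver. They do not depend on $\p$, so we need no rounds of MWU.

\medskip\noindent\textbf{Computing a candidate.} Write $L_s = \{v : A_s v = r_s\}$, where $A_s \in \R^{n \times d}$ has rows $w_{i,s_i} - w_{i,y}$ and $r_s$ has entries $-g_{i,s_i}(0)$. The matrices $A_s$ and $A_s A_s^\top$ have the same column space, so $L_s$ is nonempty exactly when the $n \times n$ system
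\begin{equation}
\label{eq:normal}
A_s A_s^\top z = r_s
\end{equation}
has a solution. For any solution $z$, the vector $A_s^\top z$ lies in $L_s$ and is orthogonal to $\ker A_s$. By Pythagoras' theorem, it is $v_s$.

\begin{corollary}
\label{corollary:constant}
For a constant number $n$ of linear classifiers, a best response and an exactly optimal attack can be computed with $\mathcal{O}(k^{n+1} d)$ arithmetic operations and comparisons. On rational inputs, this takes polynomial time.
\end{corollary}
\begin{proof}
For each $s$, finding $v_s$ from~\eqref{eq:normal} and testing $\|v_s\|_2^2 \leq \varepsilon^2$ takes $\mathcal{O}(d)$ operations. Listing the classifiers it fools takes $\mathcal{O}(kd)$. Theorem~\ref{theorem:oracle} then gives a best response.

Among the candidates within budget, keep one for each set of fooled classifiers that occurs. This leaves a set $V$ of at most $2^n$ vectors. By Lemma~\ref{lemma:dominate}, each vector used by a randomized attack can be replaced by a member of $V$ that fools at least the same classifiers. An optimal attack is therefore given by the linear program
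\begin{equation*}
\text{maximize } \lambda \text{ over distributions } \q \text{ on } V, \quad \text{subject to} \sum_{v \in V \,:\, v \text{ fools } c_i} \q[v] \geq \lambda \quad \text{for all } i \in [n].
\end{equation*}
Its encoding length is bounded in terms of $n$ alone, so it is solved in constant time. Every other number we compute is a ratio of bounded-degree polynomials in the input, and has polynomial bit length.
\end{proof}

\newpage
\appendix

\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\noindent\textbf{Guide to the Appendix.} The proofs above are complete and use nothing from here.
\begin{itemize}[nolistsep]
\item Appendix~\ref{app:ties} extends Theorem~\ref{theorem:oracle} and Corollary~\ref{corollary:constant} to classifiers that resolve some or all ties in favor of the true label.
\item Appendix~\ref{app:box} extends Theorem~\ref{theorem:oracle} to box constraints and to $\ell_\infty$ budgets.
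\end{itemize}

\section{Other Rules for Breaking Ties}
\label{app:ties}

For $j \neq y$, let $\tau_{i,j} = 1$ if $c_i$ resolves a tie between $j$ and $y$ in favor of $y$, and let $\tau_{i,j} = 0$ otherwise. Set $\tau_{i,y} = 0$. We say that $v$ \emph{$\tau$-fools} $c_i$ if some $j \neq y$ has $g_{i,j}(v) > 0$, or has $g_{i,j}(v) = \tau_{i,j} = 0$. This covers every fixed priority order on the labels, such as choosing the smallest index, and also the rule that the true label wins all ties.

We reduce to the convention of Section~\ref{sec:model} by shifting biases. Let $c_i^\eta$ be the classifier with biases $b_{i,j} - \eta \tau_{i,j}$. Its leads are $g_{i,j}^\eta = g_{i,j} - \eta \tau_{i,j}$, and we write $L_s^\eta$ for the corresponding sets~\eqref{eq:L}. By the definitions, a vector that fools $c_i^\eta$ for some $\eta > 0$ also $\tau$-fools $c_i$. Conversely, a vector that $\tau$-fools $c_i$ fools $c_i^\eta$ for all sufficiently small $\eta > 0$.

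\begin{proposition}
For every $\tau$ and $\varepsilon > 0$, one can compute $\eta_0 > 0$ such that Theorem~\ref{theorem:oracle} and Corollary~\ref{corollary:constant} hold for $\tau$-fooling, with $L_s^{\eta_0}$ in place of $L_s$.
\end{proposition}
\begin{proof}
Let $t_s = (\tau_{i,s_i})_{i \in [n]}$ and $v_s(\eta) = A_s^\top (A_s A_s^\top)^{+} (r_s + \eta t_s)$, where $+$ denotes the pseudoinverse. As in~\eqref{eq:normal}, this is the shortest vector of $L_s^\eta$ whenever that set is nonempty. It is affine in $\eta$, so the finitely many functions
\begin{equation}
\label{eq:polys}
g_{i,j}^\eta(v_s(\eta)) \quad \text{and} \quad \|v_s(\eta)\|_2^2 - \varepsilon^2 \qquad (i \in [n],\ j \in [k],\ s \in [k]^n)
\end{equation}
are polynomials in $\eta$ of degree at most two. They are not all zero, since $s = (y, \dots, y)$ gives $-\varepsilon^2$. Let $\alpha$ and $\beta$ be the smallest and largest absolute values of their nonzero coefficients, and set $\eta_0 = \alpha / (3\beta)$. For constant $n$, computing $\eta_0$ takes $\mathcal{O}(k^{n+1} d)$ operations.

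Suppose that the lowest nonzero term of one of these polynomials has degree $m$. For $0 < \eta \leq \eta_0$, that term has absolute value at least $\alpha \eta^m$, while the other terms contribute at most $2 \beta \eta^{m+1} < \alpha \eta^m$. Hence each polynomial in~\eqref{eq:polys} is positive throughout $(0, \eta_0]$, negative throughout, or identically zero.

Now let $\|u\|_2 \leq \varepsilon$, and let $I$ index the classifiers that $u$ $\tau$-fools. Choose $\eta \in (0, \eta_0]$ so small that $u$ fools $c_i^\eta$ for all $i \in I$. Lemma~\ref{lemma:dominate}, applied to the shifted classifiers, gives an $s$ such that $v_s(\eta)$ lies in $L_s^\eta$, has norm at most $\varepsilon$, and fools $c_i^\eta$ for all $i \in I$. These three properties depend only on the signs of~\eqref{eq:polys}, so they also hold at $\eta_0$. Thus the shortest vector of $L_s^{\eta_0}$ is within budget and $\tau$-fools every classifier that $u$ does. This is the only consequence of Lemma~\ref{lemma:dominate} used in the proofs of Theorem~\ref{theorem:oracle} and Corollary~\ref{corollary:constant}.
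\end{proof}

\section{Box Constraints and the \texorpdfstring{$\ell_\infty$}{l-infinity} Norm}
\label{app:box}

We return to the convention of Section~\ref{sec:model}, and require the noise to lie in a closed convex polytope $K$ that contains the origin. Redefine $v_s$ as the vector of least $\ell_2$ norm in $L_s \cap K$, when this set is nonempty. It is unique by strict convexity of $\|v\|_2^2$.

Every $u \in K$ is dominated by one of these candidates. In the proof of Lemma~\ref{lemma:dominate}, take $v$ to be shortest among the vectors \emph{of $K$} that dominate $u$. The step toward $v_s$ stays in $K$ by convexity, and the rest of the proof is unchanged.

Taking $K = \{v : x + v \in [0,1]^d\}$, for $x \in [0,1]^d$, gives Theorem~\ref{theorem:oracle} for attacks that must produce valid images. Taking $K = [-\varepsilon, \varepsilon]^d$ and omitting the test $\|v_s\|_2 \leq \varepsilon$ gives it for an $\ell_\infty$ budget. In both cases the oracle minimizes $\|v\|_2^2$ over the $k^n$ polytopes $L_s \cap K$. These programs include the inequalities that define $K$, so the closed form of Section~\ref{sec:exact} does not apply to them.

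\end{document}
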